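# Long-Term Memory for General Hypothesis Classes: Optimal Regret and Oracle Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what long-term memory costs, in regret and in oracle calls, in the switching multitask model of Herbster, Pasteris and Tse. In this model $T$ trials from interleaved tasks fall into $\kappa$ unknown segments, which share $m$ hypotheses. We give a reduction that takes any online learner with regret $\sqrt{dT}$, calls it $N\ge \mathrm{poly}(T)$ times, and has regret

$$O\left(\sqrt{\Big(md+\kappa\,\Big(1+\frac{d}{\log N}\Big)\log m\Big)T}\right).$$

We prove that this is optimal up to a constant factor, in all five parameters, for algorithms that access a class of $e^d$ hypotheses through exact empirical risk minimization and posterior sampling. With unlimited computation the reduction attains the minimax regret of every Littlestone class. It also proves the conjecture of Herbster, Pasteris and Tse that kernel classes need no $\log T$ term. Finally, we show that polynomially many calls give long-term memory for every finite class if the oracle can fit products $h(x)h(x')$.

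## 1 Introduction

We study online prediction when a few hypotheses keep recurring across several data streams. Picture a service that monitors a fleet of machines. Each machine is a *task*, and readings from different machines arrive in an arbitrary order. The machines move between a small number of operating regimes, the *modes*, and nobody announces a *switch* from one regime to another. The service already owns a good online learner for a single regime. Can this learner be made to learn each regime once, rather than after every switch?

Herbster, Pasteris and Tse [1] introduced this model and gave efficient algorithms for explicitly listed classes and for reproducing kernel Hilbert space (RKHS) classes. They closed by asking which other classes admit efficient long-term memory. They also conjectured that a $\log T$ term in their upper bound is unnecessary.

We answer the question for algorithms that treat the class as a black box, and we prove the conjecture. Let $d$ be the cost of learning one mode. With $N$ calls to a learner, the cost of a switch can be brought down to about $(1+d/\log N)\log m$, and no further. So every efficiently learnable class admits a logarithmic saving in polynomial time when $m$ is fixed, while full memory can require exponentially many calls. The obstruction lies in fitting labels one instance at a time. An oracle that fits *pairs* of instances removes it.

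Section 2 gives the model, the known bounds and related work. Section 3 presents the reduction and its statistical consequences. Section 4 gives the lower bound and the algorithm that uses pairs. Section 5 concludes, and all proofs are in the appendices.

## 2 Online Learning with Switching, Memory, and Oracles

We first recall what is known. A class of $e^d$ hypotheses can be learned with regret $O(\sqrt{dT})$. For a comparator with $\kappa$ segments and $m$ modes, bounds take the form

$$O\big(\sqrt{(md+\kappa P)T}\big),$$

and we call $P$ the *price of a segment*. Up to logarithms, restarting a learner gives $P=d$ with little computational overhead [2, 3]. Keeping a weight for every hypothesis gives $P=\log m+\log(T/\kappa)$, but takes time $e^d$ per trial [1, 4, 5]. For RKHS classes, [1] obtains $P=m$ up to logarithms in polynomial time. Our aim is to find the best $P$ for each computational budget.

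### 2.1 Switching Multitask Model

On trial $\tau=1,\dots,T$ the learner receives a task $i_\tau\in[s]$ and an instance $x_\tau\in\mathcal X$. It predicts $\hat y_\tau\in\{-1,1\}$ and then receives the label $y_\tau$. A comparator is a sequence $\mathbf h^*=(h_1,\dots,h_T)$ from a class $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$, and the regret is

$$R_T(\mathbf h^*)=\sum_{\tau=1}^T\Big(\Pr(\hat y_\tau\ne y_\tau)-[h_\tau(x_\tau)\ne y_\tau]\Big).$$

The *modes* of $\mathbf h^*$ are its distinct hypotheses. A *segment* is a maximal run of consecutive trials of one task on which the hypothesis is constant. With at most $k$ switches and $s$ tasks there are at most $\kappa:=k+s$ segments. The data sequence is arbitrary but fixed in advance.

We consider three ways to access $\mathcal H$.

**Base learner.** Each hypothesis has a complexity $d(h)\ge1$. For $D\ge1$ and $t\in\mathbb N$, the online algorithm $\mathcal A(D,t)$ has expected regret at most $\sqrt{Dt}$ against every $h$ with $d(h)\le D$, on every sequence of at most $t$ examples. A *call* processes one example. We use the guarantee only on subsequences of the data.

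**Label oracle.** Here $\mathcal H$ is finite. The input is a finitely supported weight vector $g\in\mathbb R^{\mathcal X}$. At the caller's choice, the oracle returns either a uniformly random maximizer of $\langle g,h\rangle$ over $\mathcal H$, or a hypothesis drawn with probability proportional to $\exp\langle g,h\rangle$. These are weighted empirical risk minimization and posterior sampling. The second implements exponential weights, which is a base learner with $d(h)=\max\{1,\log|\mathcal H|\}$.

**Similarity oracle.** Again $\mathcal H$ is finite. The input is a finitely supported matrix $G$. The oracle returns $h$ with probability proportional to $\exp\sum_{x,x'}G(x,x')h(x)h(x')$.

### 2.2 Related Work

Long-term memory for finitely many experts begins with Bousquet and Warmuth [4] and is developed in [5, 6, 7]. These algorithms enumerate the class. The black-box tracking reductions of [2, 3] avoid enumeration, but relearn after each switch.

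The closest negative results are by Hazan and Koren [8] and by Assos, Brahmbhatt and Hazan [9]. The first shows that an optimization oracle does not suffice for efficient *static* regret. Our label oracle makes both static regret and memoryless tracking easy, so our lower bound isolates the cost of memory. The second concerns online convex optimization, where it rules out the optimal rate in polynomial time under a hypergraph planted clique assumption. Our bound is for the zero-one loss and for oracle algorithms, and it is unconditional and tight.

We borrow several tools. The weights in Algorithm 1 combine the factorized specialists of [5] with the multiple learning rates of [10], on dyadic blocks as in [2, 3]. Guessing a small clean sample is a classical device for handling noise [11], and leave-one-out symmetrization is familiar from [12]. Here we apply them to whole blocks of an adversarial, interleaved sequence. Half of Lemma 10 is a variant of Montgomery-Smith's tail estimate [13]. Second-order statistics, which drive Algorithm 2, also underlie [1] and the meta-learning method of [14].

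### 2.3 Preliminaries

Logarithms are natural unless marked, and asymptotic notation hides only absolute constants. We use three standard facts.

- $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.
- A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
- A sum of $\nu$ independent uniform signs has expected absolute value at least $\sqrt{\nu/2}$.

For a power of two $\ell$, cut the trials of each task into consecutive runs of length $\ell$, the last possibly shorter. These are the *$\ell$-blocks*. We number them across all tasks in the order in which they begin, so the learner always knows the number of the current block. In the upper bounds we round $T$, $\kappa$ and $m$ up to powers of two, which affects only constants.

## 3 General Hypothesis Classes

> **Algorithm 1.** Long-term memory from a base learner.
>
> **Parameters:** horizon $T\ge2$ and budget $b\ge1$. Set $M=\lceil 8e^b\log T\rceil$.
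>
> **Initialization:** A *type* consists of powers of two $\hat\kappa,\hat m,r,D\in[1,T]$ with $\hat\kappa r\le T$, and an integer $0\le q\le 2\hat\kappa r$. It determines
>
> $$\ell=\frac{T}{\hat\kappa r},\quad n=2\hat\kappa r,\quad \beta=\frac1{2\hat m r},\quad \Lambda=\log\frac e\beta,\quad \eta=\min\Big\{\frac12,\sqrt{\frac\Lambda\ell}\Big\},\quad \pi=\frac{2^{-q}}{32\,\hat\kappa\hat m rDM}.$$
>
> For each type create $M$ *guesses*. Guess $\alpha$ draws an independent uniform $q$-subset $J_\alpha\subseteq[n]$. For each $j\in[n]$ it starts an independent copy $(\alpha,j)$ of $\mathcal A(D,(q+1)\ell)$ and sets $W_{\alpha,j}=1$.
>
> **For** $\tau=1,\dots,T$, with each guess using the parameters of its own type:
>
> - Receive $i_\tau$ and $x_\tau$. Let $j_\alpha$ be the number of the current $\ell$-block. Guess $\alpha$ is *active* if $j_\alpha\le n$.
> - Form a distribution over the active guesses,
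> $$v_\alpha\ \propto\ \eta\,\pi\,\beta W_{\alpha,j_\alpha}\prod_{j\ne j_\alpha}(1-\beta+\beta W_{\alpha,j}).$$
> - Draw $\alpha\sim v$ and predict as copy $(\alpha,j_\alpha)$ does.
> - Receive $y_\tau$. Let $c_\alpha$ be the loss of copy $(\alpha,j_\alpha)$, and let $\bar c=\sum_\alpha v_\alpha c_\alpha$.
> - For each active $\alpha$, multiply $W_{\alpha,j_\alpha}$ by $1+\eta(\bar c-c_\alpha)$. Pass the example to every copy $(\alpha,j)$ with $j_\alpha\in J_\alpha\cup\{j\}$.

A guess bets that its $q$ blocks all belong to one mode. At the coarsest block length, such a bet succeeds for a typical mode with probability $m^{-O(q)}$. The budget therefore allows $q$ of order $b/\log m$.

A correct guess need not generalize, because the other blocks of its mode may contain quite different instances. For this reason the guess predicts on block $j$ with a copy that sees both $J_\alpha$ and $j$. By symmetry, block $j$ then bears a $1/(q+1)$ share of that copy's regret, however the tasks are interleaved.

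**Theorem 1.** *Algorithm 1 uses $O(e^bT^3\log^5T)$ calls and arithmetic operations. Let $\mathbf h^*$ have at most $\kappa$ segments and $m$ modes. Let $\Gamma$ and $d$ be the sum and the maximum of $d(h)$ over its modes. Then*

$$R_T(\mathbf h^*)=O\left(\sqrt{\Big(\Gamma+\kappa\Big(1+\frac db\Big)\log(2m)\Big)T}\right).$$

*Moreover, $R_T(\mathbf h^*)=O(\sqrt{\kappa dT})$.*

The algorithm is not told $\kappa$, $m$, $\Gamma$ or the task lengths. The proof uses only that losses lie in $[0,1]$, so it covers every bounded loss with full feedback.

Taking $b=T$ removes the computational term, since the bound is trivial when $d>T$. We apply this to two base learners.

- Let $K$ be a kernel with $K(x,x)\le X^2$. Online gradient descent is a base learner with $d(h)=\|h\|_K^2X^2$ for the functions that are $\pm1$-valued on the data [1, Appendix C].
- Every class of Littlestone dimension $d$ has a learner with regret $O(\sqrt{dt})$ on $t$ trials [15].

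**Corollary 2.** *For the RKHS class of [1], Algorithm 1 with $b=T$ has regret*

$$O\left(\sqrt{\Big(\sum_{\text{modes }h}\|h\|_K^2X^2+\kappa\log(2m)\Big)T}\right).$$

*For a class of Littlestone dimension $d\ge1$, it has regret $O\big(\sqrt{(md+\kappa\min\{d,\log 2m\})T}\big)$.*

The following lower bound adapts the construction of [16], as does [1, Proposition 4].

**Proposition 3.** *Let $\mathcal H$ have Littlestone dimension $d\ge1$, and let $2\le m\le\kappa=k+s\le T$. For every algorithm there is a sequence, and a comparator with at most $k$ switches, $s$ tasks and $m$ modes, such that*

$$R_T(\mathbf h^*)=\Omega\Big(\min\Big\{T,\sqrt{(md+\kappa\min\{d,\log m\})T}\Big\}\Big).$$

Hence the minimax regret is determined for every Littlestone class. For $\Gamma\ge m\log_2m$, the identity kernel on $\lfloor\Gamma/m\rfloor$ points shows that the RKHS bound is also tight. This proves the conjecture of [1].

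## 4 Hypothesis Classes Given by Oracles

Guessing looks wasteful, and one might hope that exact optimization over $\mathcal H$ could replace it. The next theorem shows that it cannot.

**Theorem 4.** *Let $d\ge1$, $2\le m\le\min\{\kappa,e^d\}$ and $\kappa=k+s\le T\le N$. Consider any algorithm that accesses the class through at most $N$ calls to the label oracle. There is a class with $|\mathcal H|\le e^d$, a sequence, and a comparator with at most $k$ switches, $s$ tasks and $m$ modes, for which the regret is at least a constant times*

$$\min\left\{T,\ \sqrt{\Big(md+\kappa\Big(1+\frac d{\log N}\Big)\log m\Big)T}\right\}.\tag{1}$$

*This holds even if the algorithm has unlimited computation and is given the instances, tasks and segment boundaries in advance.*

The hard class consists of many random hypotheses and up to $m$ planted ones. The planted hypotheses come in opposite pairs, so their contributions cancel when segments are pooled. Roughly speaking, a query exposes one of them only if it has correctly guessed the mode on segments containing about $d$ instances.

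Theorem 1 with $b=\frac14\log N$ gives the matching upper bound.

**Corollary 5.** *There is an absolute constant $C$ such that, under the conditions of Theorem 4 and for $N\ge CT^5$, the best worst-case regret with $N$ label-oracle calls is within a constant factor of (1).*

For example, if the budget is $N=|\mathcal H|^{\epsilon}\ge CT^5$ with $\epsilon\le1$, the price of a segment is $\Theta(\epsilon^{-1}\log m)$.

The products $h(x)h(x')$ do not cancel between $h$ and $-h$. This suggests using the similarity oracle.

> **Algorithm 2.** Long-term memory from a similarity oracle.
>
> **Parameters:** $m\le\kappa\le T$ and $d\ge\log|\mathcal H|$. For $\ell=1,2,4,\dots,T/\kappa$, set $A_\ell=\sqrt{\kappa m\ell/(d+T/\ell)}$.
>
> **State:** For each $\ell$-block $j$, let $n_j$ count its past trials, and let $\sigma_j(h)$ be the sum of $g_\tau h(x_\tau)$ over them. Set
>
> $$V_\ell(h)=\frac1{16\ell}\sum_j\Big(2-\frac{n_j}\ell\Big)\sigma_j(h)^2.$$
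>
> **For** $\tau=1,\dots,T$:
>
> - Receive $i_\tau$ and $x_\tau$. For each $\ell$, with $j$ the current $\ell$-block, define
> $$z_\ell(h)=\frac1{8\ell}\Big(2-\frac{n_j+1}{\ell}\Big)\sigma_j(h)\,h(x_\tau).$$
> - Let $\hat z_\ell$ be the average of $z_\ell(h)$ over $T^4$ oracle draws with probability proportional to $e^{V_\ell(h)}$.
> - Set $p_\tau=\sum_\ell A_\ell\hat z_\ell$. Predict a random sign whose mean is $p_\tau$ clipped to $[-1,1]$.
> - Receive $y_\tau$ and set $g_\tau=y_\tau\,[y_\tau p_\tau<1]$.

**Theorem 6.** *Algorithm 2 makes $O(T^5\log T)$ calls to the similarity oracle. For every $\mathbf h^*$ with at most $\kappa$ segments and $m$ modes,*

$$R_T(\mathbf h^*)=O\Big(\sqrt{\big(md+\kappa m\log^2(2T/\kappa)\big)T}\Big).$$

This has the shape of the efficient RKHS bound of [1], but holds for every finite class. The two oracles are exponentially far apart. Take $m=2$, $\kappa=d$ and $T=d^2$. Algorithm 2 has regret $O(\sqrt{dT}\log d)$ with polynomially many calls. By Theorem 4, the same regret requires $\exp(\Omega(d/\log^2d))$ calls to the label oracle.

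## 5 Discussion

We have found the trade-off between regret and label-oracle calls for long-term memory, and the minimax regret of every Littlestone class. An efficient algorithm with substantial memory must use more about its class than the ability to fit weighted labels. Fitting weighted pairs is enough.

The results have two limits. Corollary 2 uses exponential time, so it closes the statistical gap for RKHS classes but says nothing about polynomial time there. Theorem 4 is an oracle bound for a constructed class. It would be interesting to have an explicit binary class with a polynomial-time no-regret learner for which the same trade-off follows from a standard hardness assumption. We also do not know whether the factor $m$ in the segment term of Theorem 6 is necessary for the similarity oracle.

## A Proofs for Section 3

We first partition the trials into blocks. We then bound the regret of a correct guess, and the regret of the algorithm relative to the guesses. Theorem 1 follows by summing over modes and block lengths.

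### A.1 Blocks

**Lemma 7.** *Suppose there are at most $\kappa\le T$ segments. For each power of two $\ell\le T/\kappa$ there are at most $2T/\ell$ $\ell$-blocks. The trials can be partitioned into full blocks of these lengths, each inside one segment, with at most $2\kappa$ blocks of each length.*

*Proof.* At most $\kappa$ tasks occur, so there are at most $T/\ell+\kappa\le2T/\ell$ blocks.

In each segment take the maximal full blocks of length at most $T/\kappa$. These partition the segment. In total, at most $\kappa$ have length $T/\kappa$. A segment has at most two of any smaller length, because the middle one of three could be merged with its dyadic sibling. ∎

We call the blocks of this partition *selected*.

### A.2 A Correct Guess

**Lemma 8.** *Fix a type, a set $S\subseteq[n]$ of $u\ge\max\{q,1\}$ blocks, and a hypothesis $h$ with $d(h)\le D$. If $J_\alpha$ is a uniform $q$-subset of $S$, then the expected regret of guess $\alpha$ against $h$ on the trials of $S$ is at most $2u\sqrt{D\ell/(q+1)}$.*

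*Proof.* Let $I\subseteq S$ with $|I|\le q+1$. Run $\mathcal A(D,(q+1)\ell)$ on the trials of $I$ in their original order, and let $\rho(I,j)$ be its expected regret against $h$ on block $j\in I$. The guarantee of the base learner gives

$$\sum_{j\in I}\rho(I,j)\le B:=\sqrt{D(q+1)\ell}.$$

Given $J_\alpha=J$, the expected regret of the guess on $S$ is

$$\sum_{j\in J}\rho(J,j)+\sum_{j\in S\setminus J}\rho(J\cup\{j\},j).$$

The first sum is at most $B$. If $q<u$, draw $j$ uniformly from $S\setminus J$ and put $I=J\cup\{j\}$. Conditionally on $I$, the block $j$ is uniform in $I$. So the second sum has expectation at most $(u-q)B/(q+1)$. The total is at most $(u+1)B/(q+1)\le2uB/(q+1)$. ∎

### A.3 Combining the Guesses

We write $c_{\alpha,\tau}$ and $\bar c_\tau$ for the losses on trial $\tau$.

**Lemma 9.** *Let $E$ be a nonempty set of guesses of one type, and let $S\subseteq[n]$ be a set of $u$ blocks. On every run,*

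$$\frac1{|E|}\sum_{\alpha\in E}\ \sum_{\tau\text{ in }S}(\bar c_\tau-c_{\alpha,\tau})\le\frac1\eta\Big(\log\frac1{\pi|E|}+u\log\frac1\beta+2\beta n\Big)+\eta u\ell.$$

*Proof.* Consider the sum over all guesses

$$\Phi=\sum_\alpha\pi\prod_{j\le n}(1-\beta+\beta W_{\alpha,j}),$$

where each guess uses its own parameters. Initially $\Phi=\sum_\alpha\pi\le1$. One trial changes $\Phi$ by a multiple of $\sum_\alpha v_\alpha(\bar c-c_\alpha)=0$. All weights stay positive, so at the end

$$1\ge\pi\,\beta^u(1-\beta)^n\sum_{\alpha\in E}\prod_{j\in S}W_{\alpha,j}.$$

Apply the arithmetic-geometric mean inequality to the sum and take logarithms. The claim follows from $\log(1-\beta)\ge-2\beta$ and

$$\log\prod_{j\in S}W_{\alpha,j}\ge\eta\sum_{\tau\text{ in }S}(\bar c_\tau-c_{\alpha,\tau})-\eta^2u\ell.\qquad∎$$

### A.4 Proof of Theorem 1

There are $O(T\log^4T)$ types and $M$ guesses per type. Each guess has at most $2T$ copies, and each copy is called at most $T$ times. This gives the computational bound.

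We may assume $\kappa,m,d\le T$. Consider the types with $\hat\kappa=\kappa$ and $\hat m=m$, and fix $r$. By Lemma 7, every $\ell$-block has number at most $n=2T/\ell$. We bound the expected regret $R^{(r)}$ on the selected $\ell$-blocks.

If $\Lambda>\ell/4$, then $R^{(r)}\le2\kappa\ell\le4\kappa\sqrt{\Lambda\ell}$. So assume $\Lambda\le\ell/4$, which gives $\eta=\sqrt{\Lambda/\ell}$.

For a mode $h$, let $S_h$ be the set of its selected $\ell$-blocks, and put $u_h=|S_h|$. We ignore modes with $u_h=0$. Let $D_h$ be the least power of two that is at least $d(h)$, and define

$$\lambda_h=\log\frac{en}{u_h},\qquad q_h=\min\{u_h,\lfloor b/\lambda_h\rfloor\}.$$

Let $U=\sum_hu_h\le2\kappa$. The function $x\log(enm/x)$ is increasing on $(0,nm]$, so Jensen's inequality gives

$$\sum_hu_h\lambda_h\le U\log\frac{enm}U\le2\kappa\log(emr)\le2\kappa\Lambda.\tag{2}$$

**Enough guesses are correct.** Let $E_h$ be the set of guesses of type $(\kappa,m,r,D_h,q_h)$ with $J_\alpha\subseteq S_h$. Each guess of this type lies in $E_h$ independently, with probability

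$$f_h=\binom{u_h}{q_h}\Big/\binom n{q_h}\ge\Big(\frac{u_h}{en}\Big)^{q_h}=e^{-q_h\lambda_h}\ge e^{-b}.$$

Hence $|E_h|\ge Mf_h/2$, except with probability at most $1/T$. On failure we bound the regret on $S_h$ by its number of trials. Over all $h$ and $r$, failures add at most $1$ to the expected regret, and we omit this term below.

**Regret relative to the correct guesses.** Suppose $|E_h|\ge Mf_h/2$, and apply Lemma 9 to $E_h$ and $S_h$. The expression in parentheses is at most

$$\log(64\kappa mrD_h)+q_h\log2+q_h\lambda_h+u_h\Lambda+\frac{2\kappa}m\ \le\ 5u_h\Lambda+u_h\lambda_h+\frac{3\kappa}m+\log D_h.$$

Here we used $\log(64\kappa mr)\le\kappa/m+3\Lambda$, $q_h\le u_h$ and $u_h,\Lambda\ge1$. By (2) and $\log D\le\sqrt D$, the bounds of Lemma 9 sum over the modes to at most

$$17\kappa\sqrt{\Lambda\ell}+\sum_h\sqrt{D_h\ell}.\tag{3}$$

**Regret of the correct guesses.** Conditionally on $E_h$, each $J_\alpha$ with $\alpha\in E_h$ is a uniform $q_h$-subset of $S_h$. Either $q_h=u_h$ or $q_h+1>b/\lambda_h$. So Lemma 8 bounds the expected regret of each such guess on $S_h$ by

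$$2\sqrt{u_hD_h\ell}+2u_h\sqrt{D_h\ell\lambda_h/b}.\tag{4}$$

**Summation.** Cauchy–Schwarz and (2) give

$$\sum_h\sqrt{u_hD_h}\le2\sqrt{\kappa\Gamma},\qquad\sum_hu_h\sqrt{\lambda_h}\le2\kappa\sqrt\Lambda.$$

Add (3) to the sum of (4) over the modes. Since $\kappa\ell=T/r$ and $D_h\le2d$,

$$R^{(r)}\le\sqrt{\frac Tr}\Big(6\sqrt\Gamma+\sqrt{\kappa\Lambda}\,\big(17+6\sqrt{d/b}\big)\Big).$$

For $r=2^a$ we have $\Lambda\le(1+a)\log(2em)$. The series $\sum_a2^{-a/2}\sqrt{1+a}$ converges, which proves the first regret bound.

For the second, use the type with $\hat\kappa=\kappa$, $\hat m=1$, $q=0$ and $d\le D<2d$. Its guesses run a fresh copy on each block, so their expected regret on a selected block is at most $\sqrt{D\ell}$. Apply Lemma 9 to all $M$ guesses and to the set of all selected $\ell$-blocks. The calculation leading to (3) gives

$$R^{(r)}\le17\kappa\sqrt{\ell\log(2er)}+(2\kappa+1)\sqrt{D\ell}.$$

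This sums over $r$ to $O(\sqrt{\kappa dT})$. ∎

### A.5 Proof of Proposition 3

Fix a shattered tree of depth $v\le d$, with one hypothesis for each of its $2^v$ leaves. On a segment of $t\ge v$ trials, present the root $\nu=\lfloor t/v\rfloor$ times with independent uniform labels. Move to the child indicated by the majority label, and repeat. Any remaining trials receive fresh uniform labels.

Every learner has expected loss $t/2$. The hypothesis at the final leaf has expected loss at most

$$t/2-v\sqrt{\nu/8}\le t/2-\sqrt{vt}/4.$$

We use this construction in two ways, in each case with the same tree on all segments.

- Take $m$ segments, with $t=\lfloor T/m\rfloor$ and $v=\min\{d,t\}$.
- Take $\kappa$ segments, with $t=\lfloor T/\kappa\rfloor$ and $v=\min\{d,\lfloor\log_2m\rfloor,t\}$.

Both use at most $m$ modes. Place up to $k+1$ segments in the first task and one in each further task. Append the leftover trials, with uniform labels, to the last segment. The larger of the two expected regrets has the stated order, and some fixed sequence attains it. ∎

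## B Proofs for Section 4

The main step towards Theorem 4 is Lemma 10. It shows that, for any fixed query, a planted hypothesis rarely scores higher than the top $e^{-4w}$ fraction of all sign vectors.

### B.1 Hiding a Hypothesis

**Lemma 10.** *Let $p\in(0,1]$, $u=\log(e/p)$, $L_*\ge u$, and let $w\ge1$ be an integer. Partition a finite set $\mathcal X$ into cells of at most $L_*$ points, and fix $\theta\in\{-1,1\}^{\mathcal X}$. Draw $f$ independently on each cell: it equals $\theta$ with probability $p/2$, equals $-\theta$ with probability $p/2$, and is uniform otherwise. Let $Y$ be uniform on $\{-1,1\}^{\mathcal X}$. Then every $g\in\mathbb R^{\mathcal X}$ has a threshold $a(g)$ such that*

$$\Pr\big(\langle g,Y\rangle\ge a(g)\big)\ge e^{-4w}\qquad\text{and}\qquad\Pr\big(\langle g,f\rangle>a(g)\big)\le\exp\Big(-\frac{wu}{80L_*}\Big).$$

*Proof.* If $g$ has at most $w$ nonzero entries, take $a(g)=\|g\|_1$.

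Otherwise write $g=g^\circ+v$, where $g^\circ$ keeps the $w$ entries of largest magnitude. Let $\gamma>0$ be the smallest of these magnitudes. Let $\xi$ be the sign vector of $g^\circ$, equal to zero off its support. Define

$$\bar\gamma=\max\Big\{\gamma,\frac{\|v\|_2}{\sqrt{2w}}\Big\},\qquad a(g)=\|g^\circ\|_1+\frac w2(\bar\gamma-\gamma).$$

**The uniform vector.** With probability $2^{-w}$ we have $\langle g^\circ,Y\rangle=\|g^\circ\|_1$, independently of $\langle v,Y\rangle$. If $\bar\gamma=\gamma$, it then suffices that $\langle v,Y\rangle\ge0$, which has probability at least $1/2$.

If $\bar\gamma>\gamma$, then $\|v\|_2^2=2w\bar\gamma^2$ and $\|v\|_\infty<\bar\gamma$. Greedily form $w$ disjoint groups of coordinates of $v$, each with squared norm in $[\bar\gamma^2,2\bar\gamma^2)$. The contribution $Z$ of one group is symmetric and satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, $\Pr(Z\ge\bar\gamma/2)\ge3/32$. The remaining coordinates contribute a nonnegative amount with probability at least $1/2$.

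In both cases $\Pr(\langle g,Y\rangle\ge a(g))\ge\frac12(3/64)^w\ge e^{-4w}$.

**The planted vector.** Each disagreement between $f$ and $\xi$ on the support of $g^\circ$ costs at least $2\gamma$, so

$$\langle g^\circ,f\rangle\le\|g^\circ\|_1-\gamma\big(w-\langle\xi,f\rangle\big).$$

Put $z=(\gamma\xi+v)/\bar\gamma$. Then $\|z\|_\infty\le1$ and $\|z\|_2^2\le3w$. Also, $\langle g,f\rangle>a(g)$ implies $\langle z,f\rangle>w/2$.

Let a subscript $j$ denote restriction to cell $j$, and put $b_j=\langle z_j,\theta_j\rangle$. Then $|b_j|\le L_*$ and $b_j^2\le L_*\|z_j\|_2^2$. For $\lambda>0$, the inequality $\cosh y-1\le y^2e^{|y|}/2$ gives

$$\mathbb Ee^{\lambda\langle z_j,f_j\rangle}\le e^{\lambda^2\|z_j\|_2^2/2}\big(1+p(\cosh(\lambda b_j)-1)\big)\le\exp\Big(\frac{\lambda\|z_j\|_2^2}2\big(\lambda+p\lambda L_*e^{\lambda L_*}\big)\Big).$$

Choose $\lambda=u/(20L_*)\le1/20$. Since $ye^{1-y}\le1$,

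$$p\lambda L_*e^{\lambda L_*}=\frac u{20}\,e^{1-19u/20}\le\frac1{19}.$$

As $1/20+1/19<1/6$, multiplying over the cells gives $\mathbb Ee^{\lambda\langle z,f\rangle}\le e^{\lambda w/4}$. Markov's inequality now yields $\Pr(\langle z,f\rangle>w/2)\le e^{-\lambda w/4}$, as claimed. ∎

### B.2 Proof of Theorem 4

Apply Proposition 3 to the class of all sign vectors on $\lfloor d\rfloor$ points. Its shattered tree can use one point per level, so the instances are fixed in advance. This gives the terms $md$ and $\kappa\log m$, and proves the theorem when $d\le6000\log N$.

Now let $d>6000\log N$. Set

$$w=\lfloor d/8\rfloor,\quad \mu=\lfloor m/2\rfloor,\quad u=\log(e\mu),\quad L_*=\frac{wu}{640\log N},\quad L=\big\lfloor\min\{L_*,T/\kappa\}\big\rfloor.$$

Then $L_*\ge u\ge1$ and $L_*=\Theta(d\log m/\log N)$. It suffices to force regret $\Omega(\sqrt{\kappa LT})$. Let $\mathcal X$ consist of $\kappa$ cells of $L$ points, and put $t=\kappa L\le N$.

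**The background class.** If $2^t\le e^d/8$, let $\mathcal H_0$ be the whole cube $\{-1,1\}^{\mathcal X}$.

Otherwise include each sign vector in $\mathcal H_0$ independently with probability $e^d2^{-t}/8$. Call a halfspace *heavy* if it contains at least an $e^{-4w}$ fraction of the cube. A heavy halfspace contains at least $e^{d/2}/8$ members of $\mathcal H_0$ in expectation. It contains fewer than $e^{d/2}/16$ with probability at most $\exp(-e^{d/2}/64)$.

By Sauer's lemma, halfspaces cut out at most $2^{(t+1)^2}$ subsets of the cube. Also $e^{d/2}\ge N^{3000}$. A union bound and Markov's inequality therefore give a fixed $\mathcal H_0$ of size at most $e^d/2$ with at least $N^8$ members in every heavy halfspace.

**The data and the modes.** Segment $j$ presents each point of cell $j$ exactly $\nu=\lfloor T/t\rfloor$ times, with independent uniform labels. Let $\theta(x)$ be a majority label of $x$. Arrange the segments into tasks, and add the leftover trials, as in Appendix A.5.

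Independently of the labels, give each cell $j$ a uniform index $\iota_j\in[\mu]$ and a uniform sign $\epsilon_j$. On cell $j$, let $f_{\iota_j}=\epsilon_j\theta$, and let every other $f_i$ be independent and uniform. Put

$$\mathcal H=\mathcal H_0\cup\{\pm f_1,\dots,\pm f_\mu\}.$$

Since $m\le N\le e^d/2$, we have $|\mathcal H|\le e^d$. The comparator uses $\epsilon_jf_{\iota_j}$ on segment $j$. It has at most $m$ modes, and its expected loss is at most

$$T/2-t\sqrt{\nu/8}\le T/2-\sqrt{\kappa LT}/4.\tag{5}$$

**The oracle rarely reveals a mode.** In the *ideal run*, answer every call with the oracle for $\mathcal H_0$. Each prediction is then independent of the current label, so the expected loss is $T/2$. If $\mathcal H_0$ is the whole cube, this is also the real run.

Otherwise, condition on all labels and on the entire ideal run. This fixes $\theta$ and the queries. Each planted hypothesis still has the distribution of Lemma 10 with $p=1/\mu$. For a query $g$, the probability that some planted hypothesis scores above $a(g)$ is at most

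$$m\exp\Big(-\frac{wu}{80L_*}\Big)=mN^{-8}.$$

Suppose none does. At least $N^8$ members of $\mathcal H_0$ score at least $a(g)$. So either form of the real oracle returns a member of $\mathcal H\setminus\mathcal H_0$ with probability at most $mN^{-8}$. Conditionally on returning a member of $\mathcal H_0$, its answer has the ideal distribution.

We can thus couple the two runs, call by call, so that they differ with probability at most $2mN^{-7}$. Since $2\le m\le T\le N$, the real expected loss is at least

$$T/2-2N^{-5}\ge T/2-1/16.$$

With (5), the expected regret is at least $\sqrt{\kappa LT}/4-1/16=\Omega(\sqrt{\kappa LT})$. Some fixed choice of labels and planted hypotheses attains this. ∎

### B.3 Proof of Theorem 6

Each $V_\ell$ is a quadratic form in $h$, so the required draws are similarity-oracle calls. There are $T^4$ of them for each trial and block length.

**Reduction to a linear bound.** The expected regret on trial $\tau$ is $y_\tau(h_\tau(x_\tau)-\mathrm{clip}(p_\tau))/2$. Considering the cases $y_\tau p_\tau\ge1$ and $y_\tau p_\tau<1$ shows that this is at most $g_\tau(h_\tau(x_\tau)-p_\tau)/2$.

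Let $\bar z_{\ell,\tau}$ be the exact mean of $z_\ell(h)$ under the oracle distribution on trial $\tau$. We have $|z_\ell|\le1/4$ and $A_\ell\le\sqrt T$. So replacing every $\hat z_\ell$ by its mean changes $\sum_\tau g_\tau p_\tau$ by $O(T\cdot\sqrt T\cdot T^{-2}\log T)=O(1)$ in expectation. It remains to bound

$$\sum_\tau g_\tau h_\tau(x_\tau)-\sum_\ell A_\ell\sum_\tau g_\tau\bar z_{\ell,\tau}.\tag{6}$$

**The potential.** Fix $\ell$ and a trial $\tau$ in block $j$. Write $\sigma=\sigma_j(h)$ and $z=z_\ell(h)$, so that $z^2\le\sigma^2/(16\ell^2)$. The trial changes $V_\ell(h)$ by

$$g_\tau z+\frac{g_\tau^2}{16\ell}\Big(2-\frac{n_j+1}\ell\Big)-\frac{\sigma^2}{16\ell^2}\ \le\ g_\tau z-z^2+\frac1{8\ell}\ \le\ \log(1+g_\tau z)+\frac1{8\ell}.$$

Hence $\log\sum_he^{V_\ell(h)}$ increases by at most $g_\tau\bar z_{\ell,\tau}+1/(8\ell)$. Its initial value is at most $d$. At the end, every $h\in\mathcal H$ therefore satisfies

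$$\frac1{16\ell}\sum_j\sigma_j(h)^2\le V_\ell(h)\le d+\frac T\ell+\sum_\tau g_\tau\bar z_{\ell,\tau}.\tag{7}$$

**The comparator.** Use the partition of Lemma 7. A selected $\ell$-block $j$ with mode $h$ contributes $\sigma_j(h)$ to the first sum in (6), and

$$\sigma_j(h)\le\frac{A_\ell}m\cdot\frac{\sigma_j(h)^2}{16\ell}+\frac{4m\ell}{A_\ell}.$$

Sum this over the at most $2\kappa$ selected $\ell$-blocks. The squared terms come from at most $m$ modes, and for each mode they are bounded by (7). So block length $\ell$ contributes to (6) at most

$$A_\ell\Big(d+\frac T\ell\Big)+\frac{8\kappa m\ell}{A_\ell}=9\sqrt{\kappa m(d\ell+T)}.$$

Summing over $\ell=1,2,4,\dots,T/\kappa$ gives $O\big(\sqrt{mdT}+\sqrt{\kappa mT}\,\log(2T/\kappa)\big)$. ∎
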